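# A short correctness proof for Johnson's method of computing only minimal answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson's method builds the minimal answers of a finite propositional disjunctive database (whose rules have non-empty heads) one predicate at a time, under the disjunctive stable model semantics. We give a short, self-contained proof that it can output every minimal answer, that it outputs nothing else, and that every partial answer it verifies lies within a minimal answer. The main argument uses neither cyclic trees nor the theory of perfect models. It treats stratified and unstratified databases together: the partial models are required to decide only a fixed set of predicates, outside which negation is stratified. One further lemma translates the result into the original language of cyclic trees.

## Introduction

The rules of a propositional disjunctive database have the shape
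$$A_1\wedge\dots\wedge A_h\wedge\neg A_{h+1}\wedge\dots\wedge\neg A_{h+s}\to B_1\vee\dots\vee B_k\qquad(k>0).$$
An answer is a disjunction of predicates that holds in every stable model. Every weakening of an answer is again an answer, so it is the minimal answers that one wants to compute.

Resolution and model enumeration find them by producing answers and then discarding the subsumed ones. Johnson [Jo03] avoids this by growing a disjunction together with partial models, called *cyclic strong covers*, which certify that it can be completed to a minimal answer. His main result is that such certificates characterise the subsets of minimal answers, and that the resulting method is complete and free of redundancy. For stratified databases the covers need not be total.

In the stratified case his proof rests on three theorems about cyclic trees and covers (2.4, 2.6 and 3.2 in [Jo03]), which are quoted from [Jo96, Jo99, Jo99a]. It continues through two characterisations of partial answers, a six-part proposition on states, and three lemmas on extending states. We know of no other proof.

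Our proof makes three changes.

1. Covers are defined by a closure condition instead of by trees. Their top-down construction is then immediate.
2. A cover is completed to a stable model by one extremal choice. This replaces the separate theorems for stratified databases, for total covers, and for covers total on the intensional predicates.
3. In every step of the method the next predicate is taken from one fixed minimal answer. A single lemma then gives the characterisation, completeness and termination, and no theory of "verifiable" states is needed.

Several ingredients are known. The closure condition is the external support (or unfounded set) condition, which characterises stable models among total interpretations [Sa90, Le97, Le05]; see [Ge10]. Johnson uses the same reasoning to motivate his trees, and deduces a tree-free description of cyclic sets from his tree theorems [Jo03, 2.2 and 2.7]. Minimising lower levels first is the idea behind perfect models [Pr88]. Finally, minimal answers are the minimal transversals of the family of stable models, and Lemma 3.6(a) below is the argument of both [Jo03, 1.6] and the subtransversal criterion of Boros, Gurvich and Hammer [Bo98]. None of these results is assumed here.

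Section 1 fixes notation and Section 2 relates covers to stable models. Section 3 states the method and proves the main theorem. Section 4 shows that the theorem holds with Johnson's own definitions, and Section 5 concludes. We do not revisit the compiled variant of the method or the further topics in Sections 6–8 of [Jo03].

## §1. Minimal answers

**1.1 Notation.** $\mathcal L$ is a finite set of predicates. For a set $\mathcal Q$ of literals, put $\mathcal Q^+=\mathcal Q\cap\mathcal L$ and $\mathcal Q^-=\{P\mid\neg P\in\mathcal Q\}$, and let $\overline{\mathcal Q}$ be the set of complementary literals. $\mathcal Q$ is *consistent* iff $\mathcal Q^+\cap\mathcal Q^-=\emptyset$.

$T$ is a finite set of rules as displayed above. For a rule $R$, the sets $\mathrm{antec}(R)$ and $\mathcal N(R)$ consist of the unnegated and the negated predicates of its body, and $\mathrm{conseq}(R)\neq\emptyset$ consists of the predicates of its head. Put $\mathrm{body}(R)=\mathrm{antec}(R)\cup\overline{\mathcal N(R)}$.

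**1.2 Definitions** [Ge88, Pr91]. A set $M\subseteq\mathcal L$ *violates* $R$ iff it contains $\mathrm{antec}(R)$ and is disjoint from $\mathcal N(R)\cup\mathrm{conseq}(R)$. It is a *model* of a set of rules iff it violates none of them. Let $pos(R)$ be $R$ without its negative literals, and let
$$T|_gM=\{pos(R)\mid R\in T,\ \mathcal N(R)\cap M=\emptyset\}.$$
$M$ is *stable* iff it is a minimal model of $T|_gM$. Observe that $M$ is a model of $T|_gM$ iff it is a model of $T$.

An *answer* is a set of predicates that meets every stable model. It is *minimal* iff no proper subset is an answer.

**1.3 Definition.** Let $K\subseteq\mathcal L$. We call $T$ *stratified outside $K$* iff there is a level function $\ell:\mathcal L\to\mathbb N$ such that, for each $R\in T$:

- the predicates of $\mathrm{conseq}(R)$ have a common level $\ell(R)$;
- those of $\mathrm{antec}(R)$ have level at most $\ell(R)$;
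- those of $\mathcal N(R)-K$ have level less than $\ell(R)$.

We fix such $K$ and $\ell$ throughout. This does not restrict $T$, since $K=\mathcal L$ with a constant $\ell$ always works. We may take $K=\emptyset$ exactly when $T$ is stratified.

## §2. Covers

As in [Jo03], a partial model is recorded by the literals that it makes *false*. For $M\subseteq\mathcal L$, let $[M]=\overline M\cup(\mathcal L-M)$ be the set of literals false in $M$. We say that $M$ *agrees with* $\mathcal C$ iff $\mathcal C\subseteq[M]$, that is, iff $\mathcal C^-\subseteq M\subseteq\mathcal L-\mathcal C^+$.

**2.1 Definition.** A rule $R$ is *external* for $X\subseteq\mathcal L$ iff $\mathrm{conseq}(R)$ meets $X$ and $\mathrm{antec}(R)$ does not. A *cover* is a consistent set $\mathcal C$ of literals such that:

**(i)** if $R\in T$ and $\mathrm{conseq}(R)\subseteq\mathcal C$, then $\mathcal C$ contains a literal of $\mathrm{body}(R)$;

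**(ii)** if $P\in K$, then $\mathcal C$ contains $P$ or $\neg P$;

**(iii)** if $\emptyset\ne X\subseteq\mathcal C^-$, then $\mathcal C\supseteq\overline{\mathrm{body}(R)}\cup(\mathrm{conseq}(R)-X)$ for some $R\in T$ that is external for $X$.

A *cover of* $\mathcal Q$ is a cover containing $\mathcal Q$.

**2.2 Theorem.**

**(a)** If $M$ is stable, then $[M]$ is a cover.

**(b)** If $\mathcal C$ is a cover, then some stable model agrees with $\mathcal C$.

**Proof (a).** Condition (i) says that $M$ is a model of $T$, and (ii) is clear. Let $\emptyset\ne X\subseteq M$. By minimality, $M-X$ violates $pos(R)$ for some $R\in T$ with $\mathcal N(R)\cap M=\emptyset$. Thus the body of $R$ is true in $M$, no antecedent lies in $X$, and $\mathrm{conseq}(R)-X$ is disjoint from $M$. Since $M$ does not violate $R$, the head of $R$ meets $X$. This gives (iii).

**(b).** By condition (i):

$(*)$ If a set agreeing with $\mathcal C$ violates $R\in T$, then $\mathrm{conseq}(R)\not\subseteq\mathcal C^+$.

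In particular, $\mathcal L-\mathcal C^+$ is a model of $T$ that agrees with $\mathcal C$. Among all such models choose $M$ with the fewest predicates of level 0, subject to that the fewest of level 1, and so on. We claim that $M$ is stable. Suppose instead that $J\subsetneq M$ is a model of $T|_gM$.

First, $J$ agrees with $\mathcal C$. Otherwise $X=\mathcal C^--J$ is non-empty, and (iii) gives a rule $R$ with
$$\mathrm{antec}(R)\subseteq\mathcal C^--X\subseteq J,\qquad\mathcal N(R)\subseteq\mathcal C^+,\qquad\mathrm{conseq}(R)\subseteq X\cup\mathcal C^+.$$
Then $pos(R)$ belongs to $T|_gM$ and is violated by $J$, which is impossible.

Now let $\alpha$ be the least level of a predicate in $M-J$, and put
$$M'=J\cup\{P\in\mathcal L-\mathcal C^+\mid\ell(P)>\alpha\}.$$
This set agrees with $\mathcal C$, coincides with $M$ below level $\alpha$, and has fewer predicates than $M$ at level $\alpha$. By the choice of $M$, it violates some $R\in T$.

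By $(*)$, some head predicate of $R$ lies outside both $\mathcal C^+$ and $M'$, so $\ell(R)\le\alpha$. Hence $\mathrm{antec}(R)\subseteq J$, and $J$ violates $pos(R)$. Moreover, $M'$ coincides with $M$ on $K$, by (ii), as well as below level $\alpha$. Hence $\mathcal N(R)\cap M=\mathcal N(R)\cap M'=\emptyset$. So $pos(R)\in T|_gM$, a contradiction. ∎

Each instance of (i)–(iii) says that a set containing certain literals must contain one of a list of further sets. This tells us how to build covers top-down.

**2.3 Definitions.** Start with a set $\mathcal Q$ of literals. While some instance of (i)–(iii) fails, pick one and *repair* it by adding one of the sets it asks for. The attempt fails if there is no such set, or if the current set is inconsistent. The result of a successful attempt is an *extension* of $\mathcal Q$.

A set $U$ with $K\subseteq U\subseteq\mathcal L$ is *closed* iff every rule of $T$ whose head meets $U$ has all its predicates in $U$. (These are the splitting sets [Li94] that contain $K$.) A set of literals is *over* $U$ iff all its predicates lie in $U$.

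**2.4 Lemma.**

**(a)** Every extension of $\mathcal Q$ is a cover of $\mathcal Q$, and every cover of $\mathcal Q$ contains an extension of $\mathcal Q$.

**(b)** If $\mathcal Q$ is over a closed set $U$, then so is every extension of $\mathcal Q$.

**Proof (a).** Each repair adds a literal, so every attempt ends, and a successful one ends in a cover. If the current set lies inside a cover $\mathcal D$, then the premise of a failing instance also holds for $\mathcal D$. The repair can therefore be made inside $\mathcal D$.

**(b).** A repair of a set over $U$ uses either a predicate of $K$ or a rule whose head meets $U$. ∎

By 2.2 and 2.4(a), a set of predicates is an answer iff it has no extension. This is how the tests in the next section are carried out.

## §3. Extending partial answers

We assume that $T$ has an answer, since otherwise there is nothing to compute. Equivalently, $\mathcal L$ is an answer. This holds iff $\emptyset$ is not stable, that is, iff some rule has no antecedents. Definitions 3.1–3.3 restate the method of [Jo03, §3], using the covers and extensions of Section 2.

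**3.1 Definitions.** A *state* is a sequence $\mathcal S=((A_i,\mathcal C_i)\mid 1\le i\le r)$, with $r\ge0$, in which each $A_i$ is a predicate and $\mathcal C_i$ is a cover of $\{\neg A_i\}\cup\{A_j\mid j\ne i\}$. Put
$$\mathcal A(\mathcal S)=\{A_1,\dots,A_r\},\qquad\mathcal V(\mathcal S)=\mathcal A(\mathcal S)\cup\bigcap_{i\le r}\mathcal C_i^+,$$
where the empty intersection is $\mathcal L$. The state is *verified* iff $\mathcal V(\mathcal S)$ is an answer, and $\mathcal A(\mathcal S)$ is then called a *partial answer*. The empty state is verified.

**3.2 Definition.** Let $\mathcal Q=\mathcal A(\mathcal S)$ if $\mathcal S$ is verified, and $\mathcal Q=\mathcal V(\mathcal S)$ otherwise. Let $\mathcal C$ be an extension of $\mathcal Q$. A *successor* of $\mathcal S$ *via* $\mathcal C$ is any state obtained as follows.

- Choose a predicate $P\notin\mathcal C^+$.
- Replace each $\mathcal C_i$ by an extension of $\mathcal C_i\cup\{P\}$.
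- If $\mathcal S$ is verified, also append a pair $(P,\mathcal C')$, where $\mathcal C'$ is an extension of $\mathcal C\cup\{\neg P\}$.

A successor is either longer than $\mathcal S$, or has the same length and a strictly larger set $\mathcal V$, which gains $P$. The $A_i$ are distinct, because covers are consistent. So every chain of successors is finite.

**3.3 The method.** A *run* starts from the empty state, with no state marked as abandoned. At a state $\mathcal S$ it takes the first of the following actions that applies.

1. If $\mathcal A(\mathcal S)$ is an answer, output it and halt.
2. If $\mathcal S$ is verified, move to a successor that has not been abandoned.
3. Choose an extension $\mathcal C$ of $\mathcal V(\mathcal S)$, and move to a successor via $\mathcal C$ that has not been abandoned. If there is none, mark $\mathcal S$ as abandoned and *truncate* it by deleting its last pair.

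The marking makes precise Johnson's proviso that a step which has been undone is not repeated [Jo03, §3.7, Note 5].

**3.4 Main theorem.** Let $T$ be stratified outside $K$ and have an answer.

**(a)** A set of predicates is contained in a minimal answer iff it equals $\mathcal A(\mathcal S)$ for some verified state $\mathcal S$. In particular, every partial answer extends to a minimal answer.

**(b)** Every run halts and outputs a minimal answer, whatever choices it makes.

**(c)** Every minimal answer $\mathcal B$ is output by a run without truncation, which may add the predicates of $\mathcal B$ in any prescribed order. All covers in this run are over the least closed set containing $\mathcal B$.

The last assertion gives a precise sense in which entire models need not be computed. The proof rests on one invariant.

**3.5 Definition.** A *target* is a minimal answer $\mathcal B$ together with stable models $M_P$ $(P\in\mathcal B)$ such that $M_P\cap\mathcal B=\{P\}$. A state *fits* the target iff $A_i\in\mathcal B$ and $\mathcal C_i\subseteq[M_{A_i}]$ for all $i$.

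Every minimal answer has such models $M_P$, because $\mathcal B-\{P\}$ is not an answer. They are the critical hyperedges of transversal algorithms [Mu11]. Targets correspond to Johnson's total complete states.

**3.6 Lemma.**

**(a)** Every verified state fits some target.

**(b)** Suppose that $\mathcal S$ fits a target with answer $\mathcal B\ne\mathcal A(\mathcal S)$. Then some successor of $\mathcal S$, with chosen predicate $P\in\mathcal B$, fits the same target. If $\mathcal S$ is verified, we may prescribe any $P\in\mathcal B-\mathcal A(\mathcal S)$. If it is not, we may prescribe any extension $\mathcal C$ of $\mathcal V(\mathcal S)$.

**Proof (a).** Choose a minimal answer $\mathcal B\subseteq\mathcal V(\mathcal S)$. By 2.2(b), choose for each $i$ a stable model $M_{A_i}$ agreeing with $\mathcal C_i$. Since $\mathcal V(\mathcal S)-\{A_i\}\subseteq\mathcal C_i^+$, we have
$$\emptyset\ne M_{A_i}\cap\mathcal B\subseteq\{A_i\}.$$
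So $A_i\in\mathcal B$ and $M_{A_i}\cap\mathcal B=\{A_i\}$. Choosing models $M_P$ for the remaining $P\in\mathcal B$ completes the target.

**(b).** By 2.2(a) and 2.4(a), if $M$ is stable then every subset of $[M]$ has an extension inside $[M]$.

Suppose that $\mathcal S$ is verified, and let $P\in\mathcal B-\mathcal A(\mathcal S)$. Then $\mathcal A(\mathcal S)\cup\{\neg P\}\subseteq[M_P]$. We may therefore choose first $\mathcal C$ and then $\mathcal C'$ inside $[M_P]$, and this ensures $P\notin\mathcal C^+$.

Suppose that $\mathcal S$ is unverified, and let $\mathcal C$ be an extension of $\mathcal V(\mathcal S)$. By 2.2(b), $\mathcal C^+$ is not an answer. We may therefore choose $P\in\mathcal B-\mathcal C^+$.

In both cases $P\in\mathcal B-\mathcal A(\mathcal S)$. Hence $\mathcal C_i\cup\{P\}\subseteq[M_{A_i}]$ for each $i$, and we choose its extension inside $[M_{A_i}]$. ∎

**Proof of Theorem 3.4 (a).** The direction $(\leftarrow)$ follows from 3.6(a). For $(\to)$, let the distinct predicates $A_1,\dots,A_r$ lie in a minimal answer $\mathcal B$, and fix a target for $\mathcal B$. Then $\mathcal S=((A_i,[M_{A_i}])\mid i\le r)$ is a state by 2.2(a), and it is verified because $\mathcal V(\mathcal S)\supseteq\mathcal B$.

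**(b).** No state that fits a target is ever abandoned. Indeed, the first such state to be abandoned would, by 3.6(b), have a successor via the chosen $\mathcal C$ that fits a target, and that successor would still be available. By 3.6 it follows that action 2 is always possible when called for. So is action 3, since an unverified state is non-empty and its set $\mathcal V$ has an extension.

Pairs are appended only to verified states, and covers only grow. Hence every proper initial segment of the current state is verified. A truncation thus leads to a state that fits a target, so the run never returns to an abandoned state. There are finitely many states, and therefore finitely many truncations. Chains of successors are finite, so the run halts.

The output $\mathcal A(\mathcal S)$ is an answer, so $\mathcal S$ is verified. By (a) the output lies in a minimal answer, and therefore equals it.

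**(c).** Fix a target for $\mathcal B$. The empty state fits it. Apply 3.6(b) for as long as $\mathcal A(\mathcal S)\ne\mathcal B$, prescribing at each verified state the next predicate in the given order. No proper subset of $\mathcal B$ is an answer, and chains of successors are finite, so this is a run with output $\mathcal B$.

Let $U\supseteq\mathcal B$ be closed. Every chosen predicate lies in $U$. The set $\mathcal Q$ of 3.2 is empty at the first step, and is afterwards contained in $\mathcal B\cup\mathcal C_1^+$. By 2.4(b) and induction, all covers in the run are over $U$. ∎

**Notes.**

**1.** A verified state has a successor via *every* extension $\mathcal C$ of $\mathcal A(\mathcal S)$, as in [Jo03, 3.7.2]. Take a target fitted by $\mathcal S$, a stable model $M$ agreeing with $\mathcal C$, and $P\in M\cap\mathcal B$. Choose $\mathcal C'$ inside $[M]$ and the other covers as in 3.6(b).

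**2.** For an example, adapted from [Jo03, §3.7], let $K=\emptyset$ and
$$T=\{P_1\vee P_2,\ P_1\to A,\ P_2\to B\}\cup\{E_j\vee F_j\mid 1\le j\le n\}.$$
The first step may append $(A,\{\neg A,\neg P_1,P_2\})$, which gives a verified state. The second may add $B$ to this cover and append $(B,\{A,P_1,\neg B,\neg P_2\})$. The set $\{A,B\}$ has no extension, so $A\vee B$ is output. The predicates $E_j$ and $F_j$ are never examined.

## §4. Cyclic trees

Theorem 3.4 has been proved without trees. To obtain it in Johnson's own terms, we now compare his definitions with ours. We merge each predicate node of his trees with the rule node beneath it.

**4.1 Definitions** [Jo03, 2.1, 2.3 and 2.5]. Consider a finite rooted tree $\mathcal T$ in which each node $n$ carries a predicate $lab(n)$ and a rule $R_n\in T$. The children of $n$ are labelled by the antecedents of $R_n$, one for each.

On the path from the root to $n$, find the first node labelled $lab(n)$. Let $\mathrm{CYC}(n)$ be the set of labels from that node down to $n$, inclusive. Let $Pred(\mathcal T)$ be the set of all labels, and put
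$$\mathcal S(\mathcal T)=\overline{Pred(\mathcal T)}\ \cup\ \bigcup_n\big(\mathcal N(R_n)\cup(\mathrm{conseq}(R_n)-\mathrm{CYC}(n))\big).$$
$\mathcal T$ is a *cyclic tree* iff each $R_n$ is external for $\mathrm{CYC}(n)$ and $\mathcal S(\mathcal T)$ is consistent.

A consistent set $\mathcal C$ is *cyclic* iff each $P\in\mathcal C^-$ labels some node of a cyclic tree $\mathcal T$ with $\mathcal S(\mathcal T)\subseteq\mathcal C$. It is a *cyclic strong cover* iff it also satisfies 2.1(i).

**4.2 Lemma.** For a consistent set $\mathcal C$ of literals, the following are equivalent.

**(a)** $\mathcal C$ is cyclic.

**(b)** $\mathcal C$ satisfies 2.1(iii).

**(c)** Each $P\in\mathcal C^-$ labels the root of a cyclic tree $\mathcal T$ with $\mathcal S(\mathcal T)\subseteq\mathcal C$.

**Proof (a → b).** Let $\emptyset\ne X\subseteq\mathcal C^-$. Take a cyclic tree with $\mathcal S(\mathcal T)\subseteq\mathcal C$ and with some label in $X$. Start at a node of least depth labelled in $X$, and descend through children labelled in $X$ for as long as possible, ending at $n$.

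No antecedent of $R_n$ lies in $X$. No label above the starting node lies in $X$, so $\mathrm{CYC}(n)\subseteq X$. Hence $R_n$ is external for $X$, and
$$\overline{\mathrm{body}(R_n)}\cup(\mathrm{conseq}(R_n)-X)\subseteq\mathcal S(\mathcal T)\subseteq\mathcal C.$$

**(b → c).** Grow a tree from a root labelled $P$, giving each node $n$ a rule supplied by 2.1(iii) for $X=\mathrm{CYC}(n)$. All labels remain in $\mathcal C^-$, and $\mathcal S(\mathcal T)\subseteq\mathcal C$.

It remains to see that the tree is finite. The label of a child of $n$ is not in $\mathrm{CYC}(n)$. So either it is new on its branch, or its first occurrence is strictly above the first occurrence of $lab(n)$. A branch has at most $|\mathcal L|$ new labels, and each is therefore followed by fewer than $|\mathcal L|$ consecutive repeated ones.

**(c → a)** is immediate. ∎

Johnson's *constructible extensions* [Jo03, 2.11] are defined for cyclic sets, possibly with one extra negative literal. Every consistent set whose extension is required in Section 3 has this form. They are built by the repairs for 2.1(i), except that a negative literal $\neg P$ (including the extra one) is always added together with $\mathcal S(\mathcal T)$, for some cyclic tree with root label $P$. When $K\ne\emptyset$, the repairs for 2.1(ii) are made in the same way. This is the effect of the denial rules $P\wedge\neg P\to\mathtt{FALSE}$ in [Jo03, §4].

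**4.3 Corollary.** The covers of Definition 2.1 are exactly the cyclic strong covers that contain $P$ or $\neg P$ for every $P\in K$. Theorem 3.4 remains true when constructible extensions are used in place of extensions.

**Proof.** The first assertion follows from 4.2. For the second, Section 3 uses no property of extensions beyond Lemma 2.4, so we check that lemma.

A successful construction keeps the current set cyclic, and so ends in a cover. Inside a given cover each repair can be made as before, with the tree supplied by 4.2(c). This proves 2.4(a). Now let the root label of a cyclic tree lie in a closed set $U$. The head of each $R_n$ meets $\mathrm{CYC}(n)$, so by induction on depth all predicates of $R_n$ lie in $U$. This proves 2.4(b). ∎

For stratified $T$ take $K=\emptyset$. Then 3.4(a) is Johnson's Theorem 3.3. Successors are the immediate extensions of his Definitions 3.6.2 and 3.7.3, whose further requirement $P\notin\bigcup_i\mathcal C_i^-$ is forced by consistency. Thus Theorem 3.4 gives the non-redundancy, correctness, termination and completeness of his method.

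For arbitrary $T$ take $K=\mathcal L$. By 2.2 the covers are then exactly the sets $[M]$ with $M$ stable. So 3.4(a) is his Theorem 1.6, and 3.4(b) and (c) justify the method of his Section 4. (If $T$ has no answer, both sides of each characterisation are false.)

Lemma 4.2 takes the place of the tree theorems in [Jo96, Jo99a]. We know those papers and [Jo99] through the statements quoted in [Jo03], and claim no priority for the two tree arguments above.

## §5. Conclusions and open questions

The correctness of Johnson's method comes down to two facts. Every cover agrees with a stable model (Theorem 2.2), and a state that fits a target can be advanced until it reaches the target's answer (Lemma 3.6). Cyclic trees are one way of enforcing condition 2.1(iii), and the method does not depend on them.

We close with an observation and two questions.

**1.** An unstratified database need not require total covers, since it suffices to decide any set $K$ as in Definition 1.3. Such a set resembles the backdoors of [Fi11]. In the setting of [Jo03, §5] we may take $K$ to be the set of intensional predicates, and Theorem 2.2 with Corollary 4.3 then yields Theorem 5.1 of that paper.

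**2.** We make no claim about running time. Condition 2.1(iii) has exponentially many instances, and cyclic trees can also be large. How do the two constructions compare in practice, particularly if the sets $X$ are restricted in the manner of [Ge10]?

**3.** Every minimal answer has a run without truncation, but that run is guided by its target. For which databases can the choices be made efficiently so that few truncations occur?
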